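# Approximation limits of bidder-optimal core pricing in route auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the origin–destination auction of Csáji and Csercsik, a linear program allocates network capacity and its dual prices support a core outcome. They ask whether a bidder-optimal core outcome can also be read off the duals. We show that no polynomial-time rule computes one unless P = NP, and we determine how well the largest bidder surplus in the core can be approximated.

Suppose that counterflows are netted and that the bidders form $k$ blocs, each consisting of source-indifferent bidders with common source prices. Then giving every bidder $1/k$ of its Vickrey–Clarke–Groves (VCG) payoff is core-stable, and for every fixed $k\ge2$ it is NP-hard to achieve any approximation factor below $k$. With $n$ bidders the factor $n$ is always attainable. The factor $n^{1-\varepsilon}$ is NP-hard under netting if the number of blocs is unbounded. Without netting, it is NP-hard as soon as one bidder is barred from one of two otherwise open sources. In this last setting it is even NP-hard to distinguish markets in which VCG is in the core and leaves the bidders a $1-\varepsilon$ share of the welfare from markets in which every core outcome leaves them at most an $\varepsilon$ share.

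## 1. Introduction

### 1.1 Motivation and background

Csáji and Csercsik (2026) study auctions for divisible transport capacity, such as that of gas pipelines. Bidders name inlets, outlets and quantities, and a linear program does the routing. They prove two results on payments. If all sources are open at uniform prices and bidders are indifferent between them, the VCG outcome lies in the core. In general it need not, but the nodal prices of the linear program always give a core outcome.

Core membership alone promises the bidders nothing, since pay-as-bid pricing is also in the core. The standard remedy is to select a bidder-optimal core point, usually one of minimum revenue. Csáji and Csercsik recommend this refinement and leave open whether it has a closed form in terms of the duals. There is reason to hope so: the value of every coalition, the VCG payments and the set of optimal duals all come from linear programs of polynomial size.

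We ask how much of the best core outcome an efficient rule can secure for the bidders. The answer depends on a design choice of that paper, namely whether opposite flows on a pipe are netted or booked separately.

### 1.2 Contributions

Let $n$ be the number of bidders and $U^*$ their largest total payoff in the core. A *bloc* is a set of source-indifferent bidders facing the same source prices, or a single arbitrary bidder. All hardness results are for an arbitrary fixed $\varepsilon>0$.

1. **Netting with $k$ blocs (Section 4).** The VCG payoff vector divided by $k$ lies in the core (Proposition 7). For every fixed $k\ge2$, approximating $U^*$ within $k-\varepsilon$ is NP-hard (Theorem 10). Thus a closed-form rule has the best factor of any polynomial-time rule, unless P = NP.

2. **Nearly linear gaps (Section 5).** Without netting, barring one bidder from one source makes $U^*$ NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 11). The same holds under netting with unboundedly many blocs (Theorem 12). In both settings it is NP-hard to find any bidder-optimal core point, which answers the question above.

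3. **No rule improves the worst case of dual pricing (Section 6).** Consider again directed arcs with one barred bidder. Unless P = NP, every polynomial-time core-selecting rule collects at least $1-\varepsilon$ of the welfare in some market where VCG is in the core and collects at most $\varepsilon$ of it (Theorem 14, Corollary 16).

| Convention | Source access | Attainable factor for $U^*$ | NP-hard factor |
|---|---|---|---|
| either | restricted model | $1$ (Csáji and Csercsik) | – |
| netting | $k$ blocs, $k\ge 2$ fixed | $k$ | $k-\varepsilon$ |
| netting | arbitrary | $n$ | $n^{1-\varepsilon}$ |
| directed arcs | one barred bidder | $n$ | $n^{1-\varepsilon}$ |

Section 2 describes the network model, and Section 3 collects the definitions and the two hardness theorems that we use. Sections 4–6 contain the results. Section 7 discusses their scope and Section 8 concludes.

### 1.3 Related work

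Bidder-optimal core pricing was developed by Ausubel and Milgrom (2002), Day and Raghavan (2007), Day and Milgrom (2008) and Day and Cramton (2012). Karaca and Kamgarpour (2020) carry it to electricity markets, where nodal prices are also core-selecting. Hartline et al. (2018) find an approximately bidder-optimal point with few calls to a winner-determination oracle. Their oracle must accept bids lowered by a fixed amount, and they note that this can be harder than the original problem. In our setting such bids introduce fixed charges into the linear program.

The closest hardness results concern exact computation in cooperative flow games. Fang et al. (2002) show that testing core membership is coNP-complete for flow games and linear production games. Gangam et al. (2024) show that the leximin core imputation of a flow game is NP-hard to find, although it is tractable among dual imputations. Lu et al. (2026) study the least core and the nucleolus when some arcs are public. We know of no earlier approximation threshold for bidder surplus in an auction whose allocation problem is a linear program.

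Three ideas below have earlier sources. The potential argument in Proposition 7 is the one Csáji and Csercsik use for a single bloc; that arcs with a common head are substitutes goes back at least to Gale and Politof (1981). Payment benchmarks have been linked to fractional colourings and cliques in vertex-cover auctions, where the allocation problem is itself NP-hard (Elkind et al., 2007; Kempe et al., 2010). Finally, the crossing paths of Section 6 are in the spirit of the two-commodity gadgets of Even et al. (1976) and Itai (1978).

## 2. Network model

We use the model of Csáji and Csercsik (2026). A connected network consists of pipes, each being a pair of opposite arcs with nonnegative capacities and transfer costs. In our constructions, "an arc $a\to b$" means a pipe whose reverse capacity is zero. Costs are zero unless stated otherwise, and all data are rational.

Some nodes are sources. Each bidder $i\in I$, where $|I|=n$, has its own sink $t_i$ and pays a unit price $c_{i,\sigma}\in\mathbb R_{\ge0}\cup\{\infty\}$ at source $\sigma$. An infinite price means no access.

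The bidder submits a total cap $Q_i$ and finitely many licences $b=(O_b,q_b,v_b)$. A licence requests up to $q_b$ units, worth $v_b$ each, injected at accessible sources in $O_b$ and withdrawn at $t_i$. This covers both the origin–destination licences and the quantity–price licences of the original model. Every bid in our reductions can be written with origin–destination licences and a total cap.

The coalition value $w(S)$ is the largest value of accepted licences of bidders in $S$, net of source and transfer costs. There are two feasibility conventions.

- **Directed arcs.** Each bidder routes its own flow from its inlets to its sink. Capacities and transfer costs apply to the sum of these flows on each arc.
- **Netting.** There is one flow respecting the arc capacities, and transfer costs are paid on it. Its net outflow at each node equals the total injection minus the total withdrawal there.

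The original formulation of netting also lists uncapacitated individual flows, whose sum is the net flow. These can always be supplied: route each bidder arbitrarily through the connected network, and add the remaining circulation to one bidder. Under either convention $w$ is monotone and computable in polynomial time.

### 2.1 Departures from the restricted model

**Definition 1 (Bloc).** A bidder is *source-indifferent* if each of its licences admits every source that it can access. A *bloc* is either a set of source-indifferent bidders with the same price vector, or a single arbitrary bidder. A market has *$k$ blocs* if $I$ is partitioned into $k$ blocs.

The restricted model of Csáji and Csercsik has one bloc. The following is the smallest departure from it.

**Definition 2 (Tied market).** A *tied market* has two free sources, $s$ and $o$, and one licence per bidder. One bidder, denoted $*$, can use only $o$. All other bidders are source-indifferent and can use both sources.

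## 3. Preliminaries: core, VCG and gap problems

Write $u(T)=\sum_{i\in T}u_i$. The welfare lost when the bidders in $T$ leave is
$$h(T)=w(I)-w(I\setminus T).$$
If the bidders receive payoffs $u$ at an efficient allocation, the auctioneer receives $u_0=w(I)-u(I)$. The core constraint $u_0+u(S)\ge w(S)$ then reads $u(T)\le h(T)$ for $T=I\setminus S$.

**Definition 3 (Core and bidder surplus).** The *core* and the *largest bidder surplus* are
$$\mathcal C=\{u\in\mathbb R^I_{\ge0}: u(T)\le h(T)\text{ for all }T\subseteq I\},\qquad U^*=\max_{u\in\mathcal C}u(I).$$
The *VCG payoff* of bidder $i$ is $\nu_i=h(\{i\})$. A point of $\mathcal C$ is *bidder-optimal* if it is Pareto-maximal. A rule is *core-selecting* if it always returns a point $u\in\mathcal C$, and *$\rho$-approximate* if in addition $u(I)\ge U^*/\rho$.

The minimum core revenue is $w(I)-U^*$.

**Lemma 4 (Elementary bounds).**

(a) Every $u\in\mathcal C$ satisfies $u\le\nu$. If $\nu\in\mathcal C$, then $\nu$ is the only bidder-optimal point.

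(b) Paying $\nu_i$ to one bidder $i$ and zero to the others gives a core point. Hence $\nu/n\in\mathcal C$, and this rule is $n$-approximate.

(c) If $T_1,\dots,T_r$ partition $I$, then $U^*\le\sum_l h(T_l)$.

*Proof.* Part (a) follows from the singleton constraints. Part (b) follows from the monotonicity of $h$ and the convexity of $\mathcal C$. For (c), add the constraints of the sets $T_l$. ∎

For a graph $G$, let $\alpha(G)$ be its independence number and $\chi(G)$ its chromatic number. Let $e(T)$ count the edges inside $T$, and let $\operatorname{cov}(S)$ count the edges meeting $S$. Both ignore elements that are not vertices. Deleting one end of every edge inside a vertex set $T$ leaves an independent set, so
$$\alpha(G)\le K\quad\Longrightarrow\quad e(T)+\min\{|T|,K\}\ge|T|. \tag{1}$$

We use two published gap theorems.

**Theorem 5 (Feige and Kilian, 1998; Zuckerman, 2007).** For every $\delta>0$, it is NP-hard to distinguish $p$-vertex graphs with $\alpha(G)\le p^\delta$ from those with $\chi(G)\le p^\delta$.

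This is the gap behind the inapproximability of graph colouring. It is proved for the fractional chromatic number, which is within a factor $1+\ln p$ of $\chi$ (Lovász, 1975). We may assume that $p$ exceeds any given constant.

**Theorem 6 (Guruswami and Lee, 2018).** Fix $\eta>0$ and integers $D,\kappa\ge2$. It is NP-hard to distinguish the following two kinds of $D\kappa$-uniform hypergraphs on $p$ vertices:

(a) every set of at least $\eta p$ vertices contains a hyperedge;

(b) the vertices have a $\kappa$-colouring in which every hyperedge contains at least $D-1$ vertices of each colour.

## 4. Netting: the number of blocs is the threshold

### 4.1 A closed-form rule

**Proposition 7 (Scaled VCG is core-stable).** Under netting, let $B$ be a bloc, and let $\nu^B$ equal $\nu$ on $B$ and zero elsewhere. Then $\nu^B\in\mathcal C$. In a market with $k$ blocs, $\nu/k\in\mathcal C$, and this rule is $k$-approximate.

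*Proof.* Single bidders are covered by Lemma 4(b). So let $B$ consist of source-indifferent bidders with a common price vector $c$. We write winner determination as a maximum-profit circulation.

Network arcs have profit equal to minus their transfer cost. For each bidder $i$, add an arc $t_i\to x_i$ of capacity $Q_i$ and profit zero. Then add the following arcs.

- For each licence $b$ of a bidder $i\notin B$, add an arc $x_i\to y_b$ of capacity $q_b$ and profit $v_b$. Add arcs $y_b\to\sigma$ of profit $-c_{i,\sigma}$ for $\sigma\in O_b$.
- For each licence $b$ of a bidder $i\in B$, add an arc $x_i\to z$ of capacity $q_b$ and profit $v_b$, where $z$ is one common node. Add arcs $z\to\sigma$ of profit $-c_\sigma$ for the sources accessible to $B$.

Unspecified capacities are $\sum_iQ_i$. The common node is valid because the injections of $B$ can be divided among its licences in proportion to the accepted quantities.

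For $S\subseteq B$, put $f(S)=w(S\cup(I\setminus B))$. This is the optimal profit after deleting the arcs $x_i\to z$ for $i\in B\setminus S$. By LP duality,
$$f(S)=\min_{\pi:\ \pi_z=0}\Big\{H(\pi)+\sum_{i\in S}\phi_i(\pi_{x_i})\Big\},\qquad \phi_i(\tau)=\sum_{b\text{ of }i}q_b[v_b-\tau]_+ .$$
Here $H(\pi)$ is the sum, over all arcs $a\to a'$ not entering $z$, of the capacity times $[\text{profit}+\pi_{a'}-\pi_a]_+$.

Each term of $H$ is a convex function of a difference of two coordinates. Replacing $\pi,\pi'$ by $\pi\wedge\pi',\pi\vee\pi'$ preserves the sum of the two differences and does not move them further apart. Hence
$$H(\pi)+H(\pi')\ge H(\pi\wedge\pi')+H(\pi\vee\pi').$$
Let $\pi,\pi'$ be minimisers for $S,S'$. Use $\pi\wedge\pi'$ for $S\cap S'$ and $\pi\vee\pi'$ for $S\cup S'$. Bidders in both sets contribute the same total as before. Bidders in exactly one set contribute no more, since $\phi_i$ is nonincreasing. Thus $f$ is submodular.

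It follows that, for every $T\subseteq I$,
$$h(T)\ge h(T\cap B)=f(B)-f(B\setminus T)\ge\sum_{i\in T\cap B}\big(f(B)-f(B\setminus\{i\})\big)=\nu^B(T).$$
So $\nu^B\in\mathcal C$. Averaging over the blocs gives $\nu/k\in\mathcal C$, and $U^*\le\nu(I)$ gives the approximation factor. ∎

Under this rule a bidder pays $1/k$ of its VCG payment plus $1-1/k$ of its accepted bid. Computing it takes $n+1$ linear programs.

### 4.2 The swap ring

Let $k\ge2$, and let $G_1,\dots,G_k$ be graphs on disjoint nonempty vertex sets $V_1,\dots,V_k$. The *swap ring* has a bidder for each vertex and free sources $s_1,\dots,s_k$. Put $s_0=s_k$. Its arcs are:

- a *ring arc* $s_{j-1}\to t_v$ of capacity $1/(k|V_j|)$, for each $v\in V_j$;
- arcs $s_j\to m_e$, $m_e\to t_v$ and $m_e\to t_{v'}$ of capacity $k$, for each edge $e=\{v,v'\}$ of $G_j$.

Bidder $v\in V_j$ can use only $s_j$. It has one licence of unit value $1$, whose quantity is the total capacity entering $t_v$. Each $V_j$ is therefore a bloc. A bloc can use its ring arcs only by swapping gas with the other blocs.

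Write $\mu_j(T)=|T\cap V_j|/|V_j|$, and count edges in the disjoint union of the graphs.

**Lemma 8 (Losses in the swap ring).** Under netting,
$$h(T)=\max_j\mu_j(T)+k\,e(T).$$
In particular $\nu(T)=\sum_j\mu_j(T)$ and $\nu(I)=k$.

*Proof.* Fix a coalition $S$. Let $F_j$ be the total flow on the ring arcs into the sinks of $V_j$, with $F_{k+1}=F_1$.

Consider the set consisting of $s_j$, the sinks of $V_j$ and the nodes $m_e$ of $G_j$. Bloc $j$ injects and withdraws the same amount inside this set. The set has inflow $F_j$ and outflow $F_{j+1}$, so all the $F_j$ equal one number $F$.

Sinks have no outgoing capacity, so no flow enters the sink of a bidder outside $S$. Hence $kF\le\min_j\mu_j(S)$, and at most $k\operatorname{cov}(S)$ units pass through the nodes $m_e$.

Both bounds can be attained together. Divide $F$ equally among the members of $S$ in each bloc, and send the $k$ units of each edge meeting $S$ to one of its ends in $S$. The injection needed at $s_j$ then equals the total delivery to bloc $j$.

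Welfare equals total delivery, so $w(S)=\min_j\mu_j(S)+k\operatorname{cov}(S)$. The formula for $h$ follows. ∎

**Example 9 (A cycle of swaps).** If each $G_j$ is a single vertex, then $h(T)=1$ for every nonempty $T$. Thus $U^*=1$ while $\nu(I)=k$, and the coefficient $1/k$ in Proposition 7 cannot be raised.

This example does not exclude a better algorithm, because its core is easy to describe. The next theorem hides the same obstruction inside a colouring problem.

### 4.3 The factor $k$ cannot be improved

**Theorem 10 (Threshold under netting).** Fix $k\ge2$ and $0<\varepsilon<1/4$. Under netting, it is NP-hard to distinguish markets with $k$ blocs in which

(a) $(1-\varepsilon)\nu\in\mathcal C$, from those in which

(b) $U^*\le(1+\varepsilon)\,\nu(I)/k$.

This holds with $\nu(I)=k$, zero costs, and one licence of unit value $1$ per bidder. Consequently, unless P = NP, no polynomial-time rule is $\rho$-approximate on markets with $k$ blocs for any constant $\rho<k$.

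*Proof.* Take a $p$-vertex graph $G$ from Theorem 5 with $\delta=1/(4k)$. Let $G_j$ be its $j$-th lexicographic power. Its vertices are the $j$-tuples of vertices of $G$. Two tuples are adjacent if their entries are adjacent at the first position where they differ.

In an independent set of $G_j$, the first entries form an independent set of $G$. The tuples with a given first entry form an independent set of $G_{j-1}$. Hence $\alpha(G_j)\le\alpha(G)^j$. Colouring entry by entry gives $\chi(G_j)\le\chi(G)^j$.

Build the swap ring on $G_1,\dots,G_k$. Its size is polynomial for fixed $k$, and $|V_j|=p^j$.

*Small independent sets.* Suppose that $\alpha(G)\le p^\delta$, so that $\alpha(G_j)\le p^{1/4}$ for all $j\le k$. If $e(T)\ge1$, then $h(T)\ge k\ge\nu(T)$.

Otherwise, let $T$ be nonempty and independent, and let $j$ be the least index with $T\cap V_j\ne\emptyset$. Then $\mu_j(T)\ge p^{-j}$, while
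$$\sum_{l>j}\mu_l(T)\le k\,p^{1/4}p^{-j-1}\le k\,p^{-3/4}\mu_j(T).$$
Thus one bidder of bloc $j$ outweighs all the later blocs of $T$. By Lemma 8,
$$\nu(T)\le(1+kp^{-3/4})\,h(T).$$
For large $p$ this gives (a).

*Few colours.* Suppose that $\chi(G)\le p^\delta$, so that $\chi(G_j)\le p^{1/4}$ for all $j\le k$. Put $\ell=\lceil\sqrt p\,\rceil$. Cut each colour class of $G_j$ into pieces of size $\ell p^{j-1}$ and at most one smaller piece. This partitions $V_j$ into at most $p/\ell+p^{1/4}$ independent sets, each with $\mu_j\le\ell/p$.

Let $T_r$ be the union, over all blocs, of their $r$-th pieces. The sets $T_r$ partition $I$, and $h(T_r)\le\ell/p$ by Lemma 8. Lemma 4(c) gives
$$U^*\le\Big(\frac p\ell+p^{1/4}\Big)\frac\ell p\le1+2p^{-1/4}.$$
For large $p$ this gives (b).

Finally, given $\rho<k$, choose $\varepsilon$ with $(1-\varepsilon)k/\rho>1+\varepsilon$. A $\rho$-approximate rule then returns a surplus above $1+\varepsilon$ exactly in case (a). ∎

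## 5. Nearly linear gaps

We now show that the factor $n$ of Lemma 4(b) is essentially optimal outside the setting of Section 4. Both constructions produce a loss function close to the left side of (1).

### 5.1 Directed arcs: one tied bidder

**Theorem 11 (One tied bidder suffices).** Fix $0<\varepsilon<1$. Under the directed-arc convention, it is NP-hard to distinguish tied markets with $n$ bidders and $\nu(I)>0$ in which

(a) $\nu\in\mathcal C$, from those in which

(b) $U^*\le n^{\varepsilon-1}\nu(I)$.

This holds with unit capacities and zero costs.

*Proof.* Take $G$ from Theorem 5 with $\delta=\varepsilon/3$ and vertex set $V=\{1,\dots,p\}$. Put $K=\lfloor p^\delta\rfloor$. All arcs have capacity $1$. They are:

- $s\to a_v\to b_v\to t_v$ for $v\in V$;
- $o\to a_1$, the arcs $b_v\to a_{v+1}$ for $v<p$, and $b_p\to t_*$;
- $s\to m_e$, $m_e\to t_v$ and $m_e\to t_{v'}$ for each edge $e=\{v,v'\}$.

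Bidder $v$ requests $\deg(v)+1$ units at value $1$. Bidder $*$ requests one unit at value $p-K$. Thus $n=p+1$.

Every path from $o$ to $t_*$ uses all the arcs $a_v\to b_v$. If $*$ ships $y$ units, the other members of a coalition $S$ therefore receive at most $(1-y)|S\cap V|+\operatorname{cov}(S)$ units. This bound is attained at $y=0$ and at $y=1$, so
$$w(S)=\operatorname{cov}(S)+\max\{|S\cap V|,\ (p-K)\mathbf 1[*\in S]\}.$$
Consequently
$$h(T)=\begin{cases}e(T)+\min\{|T|,K\},&*\notin T,\\ e(T)+|T\cap V|,&*\in T.\end{cases}$$
In particular $\nu_v=1$ and $\nu_*=0$.

If $\alpha(G)\le K$, then (1) shows that $\nu\in\mathcal C$. If $\chi(G)\le K$, apply Lemma 4(c) to the colour classes and $\{*\}$. This gives $U^*\le K^2\le p^{2\varepsilon/3}$, which implies (b) for large $p$. ∎

### 5.2 Netting with many blocs

A tied market has two blocs, so Proposition 7 rules out the preceding construction under netting. Instead, we give each bidder a second licence with a dedicated inlet. Both licences use the same sink, so their flows can mix. We control this by making one licence small and valuable, and the other large and cheap.

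**Theorem 12 (Unboundedly many blocs).** Fix $0<\varepsilon<1$. Under netting, it is NP-hard to distinguish markets with $n$ bidders and $\nu(I)>0$ in which $\nu\in\mathcal C$ from those in which $U^*\le n^{\varepsilon-1}\nu(I)$. This holds with two licences per bidder.

*Proof.* Take $G$ from Theorem 5 with $\delta=\varepsilon/3$ and vertex set $I=\{1,\dots,n\}$. Put $K=\lfloor n^\delta\rfloor$, $L=3n^4$ and $\xi=1/(3n)$. The arcs are:

- $s\to m_e$, $m_e\to t_v$ and $m_e\to t_{v'}$ of capacity $1$, for each edge $e=\{v,v'\}$;
- $s\to m_0$ of capacity $(n-1)/n$, and $m_0\to t_v$ of capacity $1/n$ for each $v$;
- $o_{v-1}\to t_v$ and $o_{v-1}\to o_v$ of capacity $L$, for each $v$;
- $o_n\to o_0$ of capacity $L$ and transfer cost $(n-K)/L$.

The sources $s,o_1,\dots,o_n$ are free. Bidder $v$ has the licences $(\{s\},n,1)$ and $(\{o_v\},L,1/L)$, and its total cap is not binding. Define
$$\Phi(S)=\operatorname{cov}(S)+\frac{\min\{|S|,n-1\}}n,\qquad W(S)=\Phi(S)+[\,|S|-n+K\,]_+ .$$
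Note that $\Phi(S)\le n^2$. We claim that
$$W(S)\le w(S)\le W(S)+\xi. \tag{2}$$

*Lower bound.* The first licences earn $\Phi(S)$ through the nodes $m_e$ and $m_0$. If $|S|>n-K$, also send $L$ units around the cycle of nodes $o_v$. A member $v$ of $S$ withdraws these units through $o_{v-1}\to t_v$ and injects $L$ units at $o_v$. A nonmember is bypassed through $o_{v-1}\to o_v$. This adds $|S|-(n-K)$ to the welfare.

*Upper bound.* Let $\beta_v$ be the flow entering $t_v$ from the nodes $m_e$ and $m_0$, and put $\beta=\sum_v\beta_v$. No flow enters the sinks of nonmembers, so $\beta\le\Phi(S)$. By conservation at $s$, the total accepted quantity of the first licences is $\beta$.

Let $y_v$ be the accepted quantity of the second licence of $v$. Let $f_v$ be the flow on $o_{v-1}\to t_v$, and let $\theta_v$ be the total flow leaving $o_v$. Conservation at $t_v$ gives $y_v\le f_v+\beta_v$. Conservation at $o_v$ gives
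$$\theta_v=y_v+\theta_{v-1}-f_v\le\theta_{v-1}+\beta_v .$$
Therefore $y_v\le\theta_v\le\theta_0+\beta$. The flow on $o_n\to o_0$ is $\theta_0\le L$. The welfare is thus at most
$$\beta+\frac{|S|(\theta_0+\beta)-(n-K)\theta_0}{L}\le W(S)+\frac{n^3}L=W(S)+\xi .$$
This proves (2).

*The two cases.* By (2), for nonempty $T$ the loss $h(T)$ is within $\xi$ of
$$W(I)-W(I\setminus T)=e(T)+\min\{|T|,K\}+\frac{|T|-1}n .$$
In particular $|\nu_v-1|\le\xi$, so $\nu(I)\ge n-1/3$.

If $\alpha(G)\le K$ and $|T|\ge2$, then (1) gives
$$h(T)\ge|T|+(3|T|-4)\xi\ge(1+\xi)|T|\ge\nu(T).$$
The singleton constraints hold by definition, so $\nu\in\mathcal C$.

If $\chi(G)\le K$, Lemma 4(c) applied to the colour classes gives $U^*\le K^2+1+K\xi\le K^2+2$. For large $n$ this is at most $n^{\varepsilon-1}\nu(I)$. ∎

**Corollary 13 (Bidder-optimal pricing is hard).** Assume P ≠ NP. Consider either tied markets with directed arcs, or general markets with netting. Then no polynomial-time rule is $n^{1-\varepsilon}$-approximate for a fixed $\varepsilon>0$, and none always returns a bidder-optimal core point.

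*Proof.* Apply Theorem 11 or 12 with $\varepsilon/2$. When $\nu\in\mathcal C$, an $n^{1-\varepsilon}$-approximate rule returns a surplus of at least $n^{\varepsilon-1}\nu(I)$. A bidder-optimal rule returns $\nu$ itself, by Lemma 4(a). In the other case every core point has surplus at most $n^{\varepsilon/2-1}\nu(I)$. Since $\nu$ is computable in polynomial time, either rule would distinguish the cases. ∎

## 6. Directed arcs: almost all the welfare is at stake

The preceding results compare bidder surpluses, which may be small relative to the welfare. We now show that the uncertainty can concern almost the entire welfare.

**Theorem 14 (Almost everything or almost nothing).** Fix $0<\varepsilon<1/2$. Under the directed-arc convention, it is NP-hard to distinguish tied markets with $w(I)>0$ in which

(a) $\nu\in\mathcal C$ and $\nu(I)\ge(1-\varepsilon)w(I)$, from those in which

(b) $U^*\le\varepsilon\,w(I)$.

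This holds with unit capacities and transfer costs in $\{0,1\}$.

### 6.1 The market

Choose an integer $D\ge3/\varepsilon$, and put $\eta=1/D$, $\kappa=2D^2$ and $R=D\kappa$. Take a hypergraph from Theorem 6, with vertex set $V$ of size $p$ and hyperedges $E_1,\dots,E_M$. Put
$$\gamma=(1-2\eta)\,p/R .$$

First compute a maximal matching, that is, a maximal family of disjoint hyperedges. If it leaves at least $\eta p$ vertices uncovered, case (a) of Theorem 6 is excluded. We may therefore assume that the hypergraph has a matching of at least $\gamma$ hyperedges. In particular $p\ge R$, so $\eta p\ge1$.

The network has nodes $x_0=o,\ x_1,\dots,x_M=t_*$ and the following arcs of capacity $1$.

- For each $j$ and each $v\in E_j$, there is a *crossing* $a_{v,j}\to b_{v,j}$. There are also a *toll arc* $x_{j-1}\to a_{v,j}$ of cost $1$ and an arc $b_{v,j}\to x_j$.
- For each $v$, the *track* of $v$ is a path from $s$ to a new node $z_v$. It runs through the crossings of $v$ in decreasing order of $j$, joined by new arcs.
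- For each $v$, there are arcs $z_v\to t_v$ and $z_v\to t_r$.

Each bidder $v\in V$ requests one unit at value $1$. An additional bidder $r$ requests one unit at value $\eta$. The tied bidder $*$ requests $D-1$ units at value $M+\gamma$.

The tolls keep the other bidders on their tracks. The reversed order of the crossings prevents $*$ from using a track to skip a hyperedge.

**Lemma 15 (Coalition bounds).** Let $T\subseteq I$ and $A=T\cap V$. Then
$$w(I\setminus T)\le p-|A|+\eta+\gamma(D-1). \tag{3}$$
If some matching of at least $\gamma$ hyperedges avoids $A$, then
$$w(I\setminus T)\le p-|A|+\eta\,\mathbf 1[A\ne\emptyset]. \tag{4}$$

*Proof.* Decompose each bidder's flow into paths and discard cycles. A path of a bidder other than $*$ has net value at most zero if it uses a toll arc, so discard these paths too. Only toll arcs leave the nodes $x_j$. The remaining paths of these bidders therefore start at $s$ and run along one entire track. Let $\lambda_v\le1$ be their total flow on the track of $v$.

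Assign level $j$ to $x_j$, $a_{v,j}$ and $b_{v,j}$. A path from $o$ to $t_*$ visits only such nodes. Only toll arcs raise the level, and they raise it by one. The only arc leaving $a_{v,j}$ is its crossing. Hence every path of $*$ uses, for each $j$, a toll arc and a crossing of $E_j$.

If $*$ ships $y\le D-1$ units, it therefore contributes at most $\gamma y$ to the welfare, and
$$y\le\sum_{v\in E_j}(1-\lambda_v)\qquad\text{for every }j. \tag{5}$$
Tracks in $A$ can serve only $r$. The welfare is thus at most
$$\sum_{v\in V\setminus A}\lambda_v+\eta\,\mathbf 1[A\ne\emptyset]+\gamma y .$$
This gives (3). Summing (5) over a matching that avoids $A$ gives $\gamma y\le\sum_{v\in V\setminus A}(1-\lambda_v)$, and hence (4). ∎

### 6.2 The two cases

*Proof of Theorem 14.* Serving every bidder in $V$ along its own track yields welfare $p$. By (4) with $T=\emptyset$, this is optimal. Thus $w(I)=w(V)=p$, so $h(\{r,*\})=0$ and $\nu_r=\nu_*=0$.

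*Case (a) of Theorem 6.* We show that $h(T)\ge(1-\eta)|A|$ for all $T$, where $A=T\cap V$.

Suppose first that $|A|\le\eta p$. A maximal matching inside $V\setminus A$ leaves fewer than $\eta p$ of its vertices uncovered. It therefore has at least $\gamma$ hyperedges, and (4) gives
$$h(T)\ge|A|-\eta\,\mathbf 1[A\ne\emptyset]\ge(1-\eta)|A| .$$

Suppose next that $|A|>\eta p$. Then $|A|\ge2$, and
$$\gamma(D-1)\le\frac p\kappa=\frac{\eta^2p}2\le\frac{\eta|A|}2,\qquad \eta\le\frac{\eta|A|}2 .$$
Now (3) gives $h(T)\ge(1-\eta)|A|$.

When a single bidder $v$ leaves, $r$ can take its track, so $\nu_v\le1-\eta$. Together with the bound just proved, this shows that $\nu_v=1-\eta$ and $\nu\in\mathcal C$. Also $\nu(I)=(1-\eta)w(I)$.

*Case (b) of Theorem 6.* Let $T$ be a colour class. When $T$ leaves, the other bidders of $V$ can keep their tracks. Every $E_j$ then has at least $D-1$ free crossings. Bidder $*$ can ship $D-1$ units through them and pay exactly $M$ per unit. Hence
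$$h(T)\le|T|-\gamma(D-1).$$
Apply Lemma 4(c) to the $\kappa$ colour classes and $\{r,*\}$:
$$U^*\le p-\kappa\gamma(D-1)=p\big(1-(1-2\eta)(1-\eta)\big)\le3\eta p\le\varepsilon\,w(I).\qquad\blacksquare$$

**Corollary 16 (The worst case of dual pricing cannot be improved).** Assume P ≠ NP and use directed arcs. For every polynomial-time core-selecting rule and every $0<\varepsilon<1/2$, there is a tied market with $w(I)>0$ in which:

- VCG is in the core and raises at most $\varepsilon\,w(I)$;
- the rule raises at least $(1-\varepsilon)\,w(I)$.

In particular, no polynomial-time rule approximates the minimum core revenue within a constant factor.

*Proof.* Otherwise the rule would give the bidders more than $\varepsilon\,w(I)$ in every market of type (a) in Theorem 14. It cannot do so in a market of type (b), so it would distinguish the two types. ∎

Every core-selecting rule, including dual pricing, exceeds the minimum core revenue by at most $w(I)$. The corollary shows that no polynomial-time rule reduces this worst-case bound by a constant factor.

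**Remark 17 (Approximate stability).** Suppose that the core constraints are relaxed to $u(T)\le h(T)+\frac{\eta}{\kappa+1}w(I)$. The last step of the proof uses only $\kappa+1$ constraints, so it still gives $u(I)\le4\eta\,w(I)$. Thus, for each $\varepsilon$, the hardness persists when coalitions may gain a sufficiently small constant fraction of the welfare by blocking.

## 7. Discussion

The first consequence concerns closed forms. The dual program has polynomial size, so Corollary 13 applies to every selection that can be computed from it in polynomial time. It also applies to secondary linear or convex quadratic programs of polynomial size that can be constructed in polynomial time. The minimum-revenue rule and its quadratic refinement are already hard under netting with two blocs, by Theorem 10.

The second concerns the choice of capacity convention. Csáji and Csercsik weigh the higher welfare of netting against the credits that it pays for counterflow. Our results add a further consideration. Under netting, the other blocs can be absorbed into a single flow network, and the members of each bloc remain substitutes. With separate bookings this argument is unavailable, and one bidder's access restriction changes the optimal factor from $1$ to nearly $n$.

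Finally, all our statements concern reported values and worst-case networks. They make no claim about equilibrium bidding or about the running time of constraint generation on actual pipeline systems.

## 8. Conclusion and future work

Efficient winner determination does not bring efficient bidder-optimal pricing in route auctions. Assuming P ≠ NP, the best approximation factor for bidder surplus under netting is exactly the number of blocs, when that number is fixed, and a scaled VCG rule attains it. With unboundedly many blocs, or with directed arcs and one tied bidder, the trivial factor $n$ cannot be improved to $n^{1-\varepsilon}$.

### 8.1 Future work

Theorem 14 is proved only for directed arcs. Proposition 7 excludes an analogue under netting with a fixed number of blocs, but the case of unboundedly many blocs is open. In Theorem 10 the favourable markets contain $(1-\varepsilon)\nu$ in their core, and we do not know whether this can be strengthened to $\nu$ itself. It would also be useful to know which of these bounds survive on planar networks or on networks of small treewidth.
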